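\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xr}{x^{\rm RDBD}}

\title{A Short Proof of Corrected Descent and Convergence Guarantees\\ for the Regrettable Delta-Bar-Delta Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Regrettable Delta-Bar-Delta (RDBD) algorithm of Song and Yang adjusts its learning rate by the inner product of consecutive stochastic gradients, and undoes an adjustment when the next inner product has the opposite sign. Their main theorem asserts a steeper descent property and a convergence bound.

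As printed, both assertions are false. We give counterexamples and a short proof of the corrected theorem. Steeper descent follows from one bound on a derivative, under a step-size threshold that we show to be sharp. Convergence follows from one telescoping sum. It gives the $T^{-1/2}$ bound on the squared gradient that the original argument aims at, in expectation, with the same parameters and the same constant, for every horizon $T$.
\end{abstract}

\section{Introduction}

The delta-bar-delta method \cite{jac88,sut92} raises the learning rate when successive gradients agree and lowers it when they disagree. In the form considered here, the rate changes by $\eta\langle g_t,g_{t-1}\rangle$ at step $t$. With mini-batch gradients such a change may reflect only noise. Song and Yang \cite{sy23} therefore proposed RDBD, which reviews each change one step later and may take it back.

Let $f$ be $L$-smooth, let the stochastic gradients have norm at most $\sigma$, and put $\Delta:=f(x_0)-f^*$. For a horizon $T$ and $\gamma\in(0,1)$, set
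\begin{align}\label{eq:param}
\alpha_0:=\frac{\sqrt{\Delta}}{\sigma\sqrt{LT}},\qquad
\eta:=\frac{\gamma\sqrt{\Delta}}{T\sigma^3\sqrt{LT}},\qquad
c_\gamma:=\frac1{1-\gamma}+\frac{1+\gamma}{2}.
\end{align}
The main theorem of \cite{sy23} (Theorems 1.2 and C.1 there) makes two claims about these parameters. The first is that an RDBD step lowers the loss at least as much as a plain step, taken with the rate unchanged, and that the plain step does not raise the loss. The second is that $\min_t\|\nabla f(x_t)\|_2\le\epsilon$ after $T=c_\gamma\sigma\sqrt{L\Delta}/\epsilon^2$ iterations.

\textbf{Neither claim is true as printed}, so we cannot prove the theorem verbatim. Three corrections are needed, and Proposition~\ref{prop:counter} shows that each is forced.
\begin{itemize}
\item \textbf{The iteration count must be squared.} The argument in \cite{sy23} ends with the bound $c_\gamma\sigma\sqrt{L\Delta/T}$ on the squared gradient. The printed formula for $T$ is thus the formula for $\sqrt T$.
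\item \textbf{The gradient bound holds in expectation.} It can fail on individual runs.
\item \textbf{Steeper descent needs hypotheses.} The theorem is deduced from \cite[Lemma C.2]{sy23}, which assumes $\langle\nabla f(x_t),g_t\rangle\ge\mu\|g_t\|_2^2$, $\langle g_{t+1},g_t\rangle\ge\tau>0$, $\eta\le 2/(L\sigma^2)$, and rates at most $2\mu/L$. Even these do not suffice. The threshold on the rate has to be $\mu/L$.
\end{itemize}

\subsection{Contributions and Results}

This paper contains the following.
\begin{itemize}
\item A three-line proof of steeper descent, which needs neither $\tau$ nor a bound on $\eta$.
\item A proof of convergence by one telescoping sum, with no hypothesis beyond those of \cite[Theorem C.4]{sy23}.
\item Examples showing that the corrections are necessary, and that the rate is tight.
\end{itemize}

Below, $x_t$ is the iterate after $t$ iterations, $z_{t+1}$ is the plain step, and $\xr_{t+1}$ is the RDBD step after its review (Definition~\ref{def:rdbd}).

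\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $T\ge1$ and $\gamma\in(0,1)$, and run RDBD with the parameters \eqref{eq:param}.
\begin{itemize}
\item \textbf{Steeper Loss Descent.} Suppose that $\langle\nabla f(x_t),g_t\rangle\ge\mu\|g_t\|_2^2$ and $\langle g_t,g_{t-1}\rangle\ge0$ for all $t\le T$, where $\mu>0$. Then
\begin{align*}
f(\xr_{t+1})\le f(z_{t+1})\le f(x_t)
\end{align*}
at each step $t<T$ with $\alpha_t\le\mu/L$. All steps qualify once $T\ge(1+\gamma)^2L\Delta/(\mu\sigma)^2$.
\item \textbf{Convergence.} With no further hypothesis,
\begin{align*}
\min_{0\le t\le T}\E\|\nabla f(x_t)\|_2^2\le c_\gamma\,\sigma\sqrt{L\Delta/T}.
\end{align*}
In particular, $\E\min_{0\le t\le T}\|\nabla f(x_t)\|_2\le\epsilon$ whenever $\sqrt T\ge c_\gamma\sigma\sqrt{L\Delta}/\epsilon^2$.
\end{itemize}
\end{theorem}

The whole proof is in Appendix~\ref{app:proof}.

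\section{Related Work}

We discuss the earlier analysis of RDBD and the sources of the tools we use.

\paragraph{Learning Rate Adaptation Methods.}
The rule $\alpha\leftarrow\alpha+\eta\langle g_t,g_{t-1}\rangle$ is also known as hypergradient descent \cite{bcm+18}. Related methods are analyzed in \cite{cgyu25} and, with stochastic gradients, in \cite{zgyu26}. For RDBD itself, the only analysis we know is \cite{sy23}. The algorithm, the parameters, the constant $c_\gamma$, and the observation that the rate stays within $\gamma\alpha_0$ of $\alpha_0$ all come from that paper. Its convergence argument uses a separate lemma on the rates and a fifteen-step chain of estimates, including a comparison with an integral. It also moves $\alpha_t$ outside an expectation, although $\alpha_t$ depends on $g_t$ and $g_{t+1}$. Our proof avoids both the chain and that step.

\paragraph{Convergence of Stochastic Gradient Methods.}
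Telescoping the smoothness inequality is the standard argument of Ghadimi and Lan \cite{gl13}. Li and Orabona \cite{lo19} point out the bias caused by a rate that depends on the current gradient, and avoid it by delaying the rate. Ward, Wu and Bottou \cite{wwb20} compare with a surrogate rate that depends only on the past. We use the same idea. Keeping the term $\|\nabla f(x_T)\|_2^2/(2L)$ at the last iterate is also a known device; see \cite{nes04} and the account in \cite{adz22}. What we add is the observation that, for the parameters \eqref{eq:param}, this one term pays for all the bias of RDBD.

\paragraph{Lower Bounds.}
Order $\epsilon^{-4}$ iterations are necessary in general under noise of bounded variance \cite{ds20,acd+23}. Our examples are more elementary, because they only have to defeat one choice of parameters. Three of them use the Huber function, a familiar worst case for gradient descent \cite{dt14}.

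\section{Preliminary}

\subsection{Notations}

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on $\R^d$. The symbol $\E_t$ denotes expectation conditional on $g_0,\dots,g_{t-1}$. The starting point $x_0$ is fixed, $f^*:=\min f$, and we assume $\Delta>0$, since otherwise $x_0$ is a minimizer.

\subsection{Problem Setup}

\begin{assumption}\label{ass:main}
The loss $f:\R^d\to\R$ and the stochastic gradients $g_t$ satisfy:
\begin{itemize}
\item \textbf{Smoothness.} $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$.
\item \textbf{Boundedness.} $\|g_t\|_2\le\sigma$.
\item \textbf{Unbiasedness.} $\E_t[g_t]=\nabla f(x_t)$, where $x_t$ is the point at which $g_t$ is drawn.
\end{itemize}
\end{assumption}

The last two conditions give $\|\nabla f(x_t)\|_2\le\sigma$. The only outside result we use is the smoothness inequality \cite[Lemma 1.2.3]{nes04}:
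\begin{align}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_2^2 .
\end{align}
Taking $y=x-\nabla f(x)/L$ gives
\begin{align}\label{eq:last}
f^*+\tfrac1{2L}\|\nabla f(x)\|_2^2\le f(x).
\end{align}

\section{Regrettable Delta-Bar-Delta Algorithm}

Section~\ref{sub:def} recalls the algorithm. Sections~\ref{sub:descent} and~\ref{sub:conv} state the two halves of Theorem~\ref{thm:main} in slightly stronger forms.

\subsection{Definitions and Algorithm}\label{sub:def}

The following is Algorithm 1 of \cite{sy23}. We number iterations from $0$, and we give the iterate separate names before and after its review.

\begin{definition}[RDBD]\label{def:rdbd}
Set $g_{-1}:=0$, $h_{-1}:=0$ and $\alpha_{-2}:=\alpha_0$. Iteration $t=0,1,\dots$ draws $g_t$ at $x_t$, computes $h_t:=\langle g_t,g_{t-1}\rangle$, and reviews the previous change of rate:
\begin{itemize}
\item \textbf{Keep.} If $h_th_{t-1}\ge0$, then $\alpha_{t-1}:=\alpha_{t-2}+\eta h_{t-1}$ and $\xr_t:=x_t$.
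\item \textbf{Undo.} If $h_th_{t-1}<0$, then $\alpha_{t-1}:=\alpha_{t-2}$ and $\xr_t:=x_t+\eta h_{t-1}g_{t-1}$.
\end{itemize}
It then moves to $x_{t+1}:=\xr_t-(\alpha_{t-1}+\eta h_t)g_t$.
\end{definition}

Since $h_{-1}=h_0=0$, we have $\alpha_{-2}=\alpha_{-1}=\alpha_0$, so the notation is consistent. The plain step and the reviewed step lie on one ray:
\begin{align}\label{eq:ray}
z_{t+1}:=\xr_t-\alpha_{t-1}g_t,\qquad \xr_{t+1}=\xr_t-\alpha_tg_t .
\end{align}
Put $\delta:=\eta\sigma^2=\gamma\alpha_0/T$. Then
\begin{align}\label{eq:drift}
|\eta h_t|\le\delta,\qquad |\alpha_t-\alpha_0|\le t\delta\qquad(t\ge0).
\end{align}
Hence all rates used up to step $T$ lie in $[(1-\gamma)\alpha_0,(1+\gamma)\alpha_0]$.

\subsection{Steeper Descent Guarantee}\label{sub:descent}

The loss decreases along an initial piece of the ray in \eqref{eq:ray}, so on that piece a longer step is a better one.

\begin{lemma}[Steeper descent]\label{lem:descent}
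Let $0\le t<T$, and suppose that $\langle\nabla f(\xr_t),g_t\rangle\ge\mu\|g_t\|_2^2$.
\begin{itemize}
\item \textbf{Part 1.} If $\alpha_{t-1}\le\alpha_t\le\mu/L$, or if $\alpha_t=\alpha_{t-1}$, then $f(\xr_{t+1})\le f(z_{t+1})$.
\item \textbf{Part 2.} If $\alpha_{t-1}\le2\mu/L$, then $f(z_{t+1})\le f(\xr_t)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:descent}.

\subsection{Minimizing Guarantee}\label{sub:conv}

The rate $\alpha_{t-2}$ is fixed before $g_t$ is drawn. Each iteration is a stochastic gradient step with that rate, plus an error of norm at most $2\delta\sigma$. Over the whole run these errors cost at most $2\gamma\alpha_0\sigma^2$ in loss, and \eqref{eq:last} recovers this amount at the last iterate.

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumption~\ref{ass:main} and \eqref{eq:param}, for every $T\ge1$,
\begin{align*}
\min_{0\le t\le T}\E\|\nabla f(x_t)\|_2^2\le\min\{c_\gamma,\,9/2\}\cdot\sigma\sqrt{L\Delta/T}.
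\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Unlike $c_\gamma$, the constant here stays bounded as $\gamma\to1$.

\section{Counterexamples}

The following examples justify our changes to the statement. They play no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:counter}
Fix $\gamma\in(0,1)$ and let $T$ be large enough. Each behavior below occurs in an instance that satisfies Assumption~\ref{ass:main} with $L=\sigma=1$, uses the parameters \eqref{eq:param}, and has $\eta\le2$ and $\langle\nabla f(x_t),g_t\rangle\ge\mu\|g_t\|_2^2$. In Parts 1, 2 and 4, also $h_t>0$ for $1\le t\le T$. In Parts 1, 2 and 3, also $\Delta=1$ and all rates are at most $\mu/L$.
\begin{itemize}
\item \textbf{Part 1.} Gradients are exact, and $\|\nabla f(x_t)\|_2^2=1/(4\sqrt T)$ for all $t\le T$.
\item \textbf{Part 2.} With positive probability, $\|\nabla f(x_t)\|_2=1/2$ for all $t\le T$.
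\item \textbf{Part 3.} With probability at least $1/4$, $h_1<0$ and $f(\xr_2)>f(z_2)$.
\item \textbf{Part 4.} Gradients are exact, all rates are $(1+O(1/T))\mu/L$, and $f(\xr_2)>f(z_2)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. In Part 1 the printed theorem would bound the least squared gradient by $c_\gamma/T$, which fails once $T>16c_\gamma^2$. The same example shows that Theorem~\ref{thm:conv} is tight up to a factor of $18$. Part 2 rules out a bound that holds on every run and tends to zero. Part 3 shows that the sign condition on $\langle g_t,g_{t-1}\rangle$ cannot be dropped. Part 4 meets every hypothesis of \cite[Lemma C.2]{sy23}, and shows that $\mu/L$ cannot be replaced by any larger constant multiple of it.

\section{Conclusion}

Once corrected, the main theorem on RDBD rests on two facts. The loss is monotone along an initial segment of each update direction, and RDBD is a small perturbation of stochastic gradient descent with a rate known in advance. The convergence proof never uses the criterion that decides between keeping and undoing. The bound therefore holds equally for the delta-bar-delta rule without undoing, and does not by itself explain the empirical advantage reported in \cite{sy23}.

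\appendix
\section*{Appendix}

\textbf{Roadmap.} Appendix~\ref{app:proof} proves the main result and its two halves. Appendix~\ref{app:counter} constructs the counterexamples.

\section{Proofs for the RDBD Algorithm}\label{app:proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all $h_t\ge0$, nothing is undone, so $\xr_t=x_t$ and $\alpha_{t-1}\le\alpha_t$. Lemma~\ref{lem:descent} then gives the first claim. The stated condition on $T$ is equivalent to $(1+\gamma)\alpha_0\le\mu/L$. The second claim follows from Theorem~\ref{thm:conv} and Jensen's inequality.
\end{proof}

\subsection{Steeper Descent Guarantee}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\phi(s):=f(\xr_t-sg_t)$. By \eqref{eq:ray}, the losses at $\xr_t$, $z_{t+1}$ and $\xr_{t+1}$ are $\phi(0)$, $\phi(\alpha_{t-1})$ and $\phi(\alpha_t)$. For $s\ge0$,
\begin{align*}
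\phi'(s)=-\langle\nabla f(\xr_t-sg_t),g_t\rangle\le(Ls-\mu)\|g_t\|_2^2,
\end{align*}
where the inequality uses smoothness and the hypothesis. Integrating over $[\alpha_{t-1},\alpha_t]$ gives Part 1, and integrating over $[0,\alpha_{t-1}]$ gives Part 2.
\end{proof}

\subsection{Convergence Guarantee}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $m:=\min_{0\le t\le T}\E\|\nabla f(x_t)\|_2^2$ and $R:=L\alpha_0\sigma^2=\sigma\sqrt{L\Delta/T}$. The iterates are bounded, so all expectations are finite. For $0\le t<T$, Definition~\ref{def:rdbd} reads
\begin{align*}
x_{t+1}-x_t=-\alpha_{t-2}g_t+e_t,\qquad
e_t:=-\eta h_tg_t+\eta h_{t-1}\cdot\begin{cases}-g_t&\text{(keep)},\\ g_{t-1}&\text{(undo)}.\end{cases}
\end{align*}
Put $k:=\min\{t,2\}$. From \eqref{eq:drift} and $h_{-1}=h_0=0$ we get $\|e_t\|_2\le k\delta\sigma$ and $|\alpha_{t-2}-\alpha_0|\le(t-k)\delta$. In particular $\|x_{t+1}-x_t\|_2\le(\alpha_0+t\delta)\sigma$. Therefore
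\begin{align*}
\E f(x_{t+1})-\E f(x_t)
&\le-\E\big[\alpha_{t-2}\langle\nabla f(x_t),g_t\rangle\big]+2\delta\sigma^2+\tfrac L2\sigma^2(\alpha_0+t\delta)^2\\
&\le-(\alpha_0-t\delta)\,m+2\delta\sigma^2+\tfrac R2(\alpha_0+3t\delta).
\end{align*}
The first step uses \eqref{eq:smooth} and $\|\nabla f(x_t)\|_2\le\sigma$. The second uses unbiasedness, which applies because $\alpha_{t-2}$ and $x_t$ are determined by $g_0,\dots,g_{t-1}$, together with $t\delta\le\alpha_0$.

Now sum over $t<T$. By \eqref{eq:last} at $x_T$, the left sides add up to at least $m/(2L)-\Delta$. Also $\sum_{t<T}t\delta\le\gamma T\alpha_0/2$, while \eqref{eq:param} gives $\Delta=T\alpha_0R$ and $2T\delta\sigma^2=2\gamma R/L$. Hence
\begin{align*}
m\Big(T\alpha_0\big(1-\tfrac\gamma2\big)+\frac1{2L}\Big)\le R\Big(T\alpha_0\big(\tfrac32+\tfrac{3\gamma}4\big)+\frac{4\gamma}{2L}\Big).
\end{align*}
Comparing the brackets term by term gives $m\le R\max\{\frac{6+3\gamma}{4-2\gamma},\,4\gamma\}$. Both entries are at most $9/2$. Both are at most $c_\gamma$, because
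\[
c_\gamma-\frac{6+3\gamma}{4-2\gamma}=\frac{\gamma^2(1+\gamma)}{2(1-\gamma)(2-\gamma)}\ge0
\qquad\text{and}\qquad
4\gamma\le\frac1{1-\gamma}\le c_\gamma .\qedhere
\]
\end{proof}

\begin{remark}[Other conventions for the iterates]
The point $\xr_t$ depends on $g_t$, so $g_t$ cannot be drawn there. It lies within $\delta\sigma$ of $x_t$, so the two gradients differ by at most $\gamma\sqrt{L\Delta}\,T^{-3/2}$. One could instead draw $g_t$ at the plain step $z_t$, with $z_0:=x_0$, as in the proof of \cite[Lemma C.2]{sy23}. The argument above then applies with $z_t$ in place of $x_t$ and $e_t=-(\alpha_{t-1}-\alpha_{t-2})(g_t+g_{t-1})$.
\end{remark}

\section{Proofs for the Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $0<s\le1/2$, let $H_s$ be the Huber function, defined by $H_s(0)=0$ and $H_s'(u)=\max\{-s,\min\{u,s\}\}$. In Parts 1--3 we start it at $u_0:=1/s+s/2$, where $H_s(u_0)=1$. Then $\Delta=1$, $\alpha_0=T^{-1/2}$, and all rates lie in $(0,2T^{-1/2})$. Take $T\ge100$.

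\textbf{Proof of Part 1.} Let $f=H_s$ with $s=T^{-1/4}/2$, and use exact gradients, so $\mu=1$. While the iterates exceed $s$, the gradient equals $s$, nothing is undone, and each step has length at most $2sT^{-1/2}$. In $T$ steps the iterate moves by at most $2s\sqrt T=1/(2s)$, so it stays above $1/(2s)>s$. Thus $f'(x_t)=s$ for all $t\le T$.

\textbf{Proof of Part 2.} Let $f=H_{1/2}$ and $g_t=\xi_tf'(x_t)$, with $\xi_t$ independent and uniform on $\{1/T,\,2-1/T\}$. Then $|g_t|\le1$, and $\mu=1/2$ is admissible. Since $0<f'(x)\le x$ for $x>0$ and $4T^{-1/2}<1$, induction shows that the iterates stay positive and that $h_t>0$ for $t\ge1$. With probability $2^{-T}$ we have $\xi_0=\dots=\xi_{T-1}=1/T$. The iterate then moves from $9/4$ by at most $T^{-1/2}$ in total, so $f'(x_t)=1/2$ throughout.

\textbf{Proof of Part 3.} Let $f(u,v)=H_{1/3}(u)$, $x_0=(u_0,0)$, and $g_t=H_{1/3}'(u_t)\,(1,2\xi_t)$, where $u_t$ is the first coordinate of $x_t$ and the $\xi_t$ are independent uniform signs. Then $\|g_t\|_2\le1$ and $\mu=1/5$. The points $x_0,x_1,x_2,z_2$ all lie in the region $u>1/3$. With probability $1/4$ we have $\xi_0=-\xi_1=\xi_2$, and so $h_1=h_2=-1/3$. The decrease of the rate is then kept. Hence $\xr_2=z_2+\eta g_1/3$ and $f(\xr_2)-f(z_2)=\eta/27>0$.

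\textbf{Proof of Part 4.} Let $a:=(1-\frac{3\gamma}{4T})^{-1}$ and $b:=\gamma a/T$, so that $a-3b/4=1$ and $b=\Theta(1/T)$. Take $x_0=a$, exact gradients, and
\begin{align*}
f'(x):=\begin{cases}
1,&x\ge0,\\
|x+a|-3b/4,&-a-b\le x\le0,\\
b/4,&-M\le x\le-a-b,\\
\max\{0,\;b/4+x+M\},&x\le-M.
\end{cases}
\end{align*}
This function is $1$-Lipschitz and bounded by $1$, and $\mu=1$. For large $T$ we have $f\ge f(x_0)-3$ on $[-a-b,\infty)$. So we can choose $M=\Theta(T^2)$ to make $\Delta=a^2T$, and then \eqref{eq:param} gives $\alpha_0=a$ and $\eta=b$.

We compute $x_1=0$, $h_1=1$, $z_2=-a$ and $x_2=-a-b$. Each later step moves left by at most $ab/2$, which is $O(1)$ in total, so $g_t=b/4$ for $2\le t\le T$. Hence $0<h_t\le b/4$ for these $t$, and nothing is undone. All rates lie between $a$ and $a+b(1+Tb/4)=1+O(1/T)$. Finally,
\[
f(\xr_2)-f(z_2)=\int_0^b(3b/4-s)\,\mathrm ds=b^2/4>0.\qedhere
\]
\end{proof}

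\end{document}
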